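# Common solutions with a closed quasi-nonexpansive mapping in separable uniformly convex and uniformly smooth spaces: three limits suffice and two may not

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a fixed point of a closed mapping, quasi-nonexpansive with respect to the norm, which is also a zero of a maximal monotone operator and solves a monotone equilibrium problem and a monotone variational inequality. The space is separable, uniformly convex and uniformly smooth, a solution is assumed to exist, and each approximation is obtained deterministically from finitely many exact evaluations. We prove that three iterated limits always suffice, and we construct a norm, arbitrarily close to a Hilbert norm, for which two do not. The lower bound holds for $(1+\varepsilon)$-Lipschitz mappings and a single linear constraint. For self-mappings of the whole space $L^p[0,1]$, $1<p<\infty$, we show nonconstructively that two limits suffice, and that one limit gives the nearest fixed point.

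**Keywords** Quasi-nonexpansive mapping · Maximal monotone operator · Equilibrium problem · Lower bound · Solvability complexity index · Mosco convergence

**Mathematics Subject Classification** 47H09 · 47H05 · 47J25 · 03E15

## 1 Introduction

Many iterative methods approximate a point that solves several problems at once. In Banach spaces, such methods usually require the fixed point mapping to decrease a Bregman distance rather than the norm distance. We determine the worst-case cost of returning to the norm.

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is called:

(1) *quasi-nonexpansive* if $\|z-Tx\|\le\|z-x\|$ for all $x\in C$ and $z\in F(T)$;

(2) *relatively quasi-nonexpansive* if $\phi(z,Tx)\le\phi(z,x)$ for all $x\in C$ and $z\in F(T)$;

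(3) *closed* if its graph is norm closed.

In Hilbert spaces, (1) and (2) coincide.

Let $B:E\rightrightarrows E^*$ be maximal monotone and let $A:C\to E^*$ be continuous and monotone. Let $\theta:C\times C\to\mathbb R$ satisfy the usual conditions: $\theta(x,x)=0$, $\theta(x,y)+\theta(y,x)\le0$, $\theta(\cdot,y)$ is upper hemicontinuous, and $\theta(x,\cdot)$ is convex and lower semicontinuous. Write

$$EP(\theta)=\{x\in C:\theta(x,y)\ge0\ \forall y\in C\},\qquad VI(A,C)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \forall y\in C\}.$$

The problem is to find a point of the set

$$\Theta=F(T)\cap D,\qquad D=B^{-1}0\cap EP(\theta)\cap VI(A,C), \tag{1.1}$$

which is assumed to be nonempty.

In 2005, Matsushita and Takahashi [13] proved strong convergence of a hybrid method for relatively nonexpansive mappings. In 2008, Takahashi, Takeuchi and Kubota [19] introduced the shrinking projection method in Hilbert spaces. Bauschke, Chen and Wang [1] later showed that it handles closed quasi-nonexpansive mappings there, without demiclosedness of $I-T$.

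Also in 2008, Matsushita and Takahashi [14] approximated the nearest fixed point of a nonexpansive mapping in a uniformly convex and smooth space by means of the sets

$$\overline{\mathrm{co}}\,\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}.$$

Each of these sets involves infinitely many values of $T$.

In 2013, Saewan, Kumam and Cho [18, Theorem 3.1] gave a shrinking projection method for (1.1) with $T$ relatively quasi-nonexpansive (their proof also uses closedness). Their application to convex minimization [18, Theorem 4.3] is stated for a *quasi-nonexpansive* mapping on a Banach space. It is deduced from their Theorem 3.1, so its proof does not cover definition (1). This raises the question of what can be achieved under that definition. If an ordinary iteration fails, one may still hope for a double limit, as in penalty methods.

**Definition 1.1** A *procedure* is a deterministic rule which, from the values obtained so far, either requests one more value of $T$ or of a resolvent, or stops and returns a point of $E$. It must stop on every problem in the class considered. No continuity, measurability or computability is required. A *method of height $k$* is a family of procedures $\Gamma_{n_1,\dots,n_k}$ indexed by $\mathbb N^k$. It *solves* a problem if

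$$\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}\Gamma_{n_1,\dots,n_k}$$

exists, with all limits taken in norm, and belongs to $\Theta$. It *solves it weakly* if this holds with weak limits.

This follows the towers of algorithms of Hansen [9] and Ben-Artzi et al. [4], where the least possible height is called the solvability complexity index. Ordinary iterations have height one. In 2015, Neumann [15] showed that finding a fixed point of a nonexpansive self-mapping of the ball of $\ell^2$ is computationally equivalent to taking one limit.

In this paper, $E$ is separable, uniformly convex and uniformly smooth, and $T$ is closed and quasi-nonexpansive. We construct an almost Hilbertian space in which no method of height two solves (1.1), and we give a method of height three that works in every such $E$. We know of no earlier result excluding height two for a problem of this type. We also show that height two is enough when $I-T$ is demiclosed at zero, and when $C=E=L^p[0,1]$.

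## 2 Preliminaries

Fix a point $x_1\in E$ and a dense sequence $\{q_i\}$ in $C$. We write $P_K$ for the metric projection onto a closed convex set $K$. The set $F(T)$ is closed and convex [7].

Put $U_B=(J+B)^{-1}J$. Let $U_\theta x$ be the point $z\in C$ such that $\theta(z,y)+\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. Define $U_A$ in the same way from the bifunction $\langle y-z,Az\rangle$.

**Lemma 2.1** [12, 20] *The resolvents $U_B,U_\theta,U_A$ are single-valued on $E$, with fixed point sets $B^{-1}0$, $EP(\theta)$ and $VI(A,C)$. Each such resolvent $U$ satisfies $\phi(z,Ux)\le\phi(z,x)$ for $z\in F(U)$, and*

$$\langle Ux-Uy,JUx-JUy\rangle\le\langle Ux-Uy,Jx-Jy\rangle. \tag{2.1}$$

Hence the sets

$$D_m=\{z\in C:\phi(z,Uq_i)\le\phi(z,q_i)\ \text{ for } i\le m,\ U\in\{U_B,U_\theta,U_A\}\}$$

are closed, convex and decreasing, and they contain $D$.

**Lemma 2.2** *Suppose that $\limsup_m\|v_m-x_1\|\le\operatorname{dist}(x_1,\Theta)$, that $\operatorname{dist}(v_m,D_m)\to0$, and that every weak cluster point of $\{v_m\}$ is in $F(T)$. Then $v_m\to P_\Theta x_1$.*

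*Proof* A weak cluster point $z$ belongs to every $D_m$. Choose $q_{i_j}\to z$. For each resolvent $U$ we have $\phi(z,Uq_{i_j})\to0$, so $Uq_{i_j}\to z$ by [10, Proposition 2]. Passing to the limit in (2.1) with $x=q_{i_j}$ and $y=z$ gives $\langle z-Uz,Jz-JUz\rangle\le0$, so $Uz=z$. Thus $z\in\Theta$, and the first hypothesis gives $z=P_\Theta x_1$. The Kadec–Klee property gives norm convergence. □

Let $\widetilde E$ be a uniformly convex Banach space containing $E$ isometrically. For $\zeta\in\widetilde E$, put

$$S_n(T)=\{\eta\in\widetilde E:\|\eta-Tq_i\|\le\|\eta-q_i\|,\ i\le n\},\qquad d_T(\zeta)=\lim_{n\to\infty}\operatorname{dist}(\zeta,S_n(T)).$$

The sets $S_n(T)$ decrease and contain $F(T)$, but need not be convex. The function $d_T$ is $1$-Lipschitz and $d_T\le\operatorname{dist}(\cdot,F(T))$. The next lemma uses Edelstein's asymptotic center [8].

**Lemma 2.3** *Let $T,T_k:C\to C$ be closed and quasi-nonexpansive.*

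(1) *$\operatorname{dist}(\zeta,F(T))\le\operatorname{dist}(\zeta,C)+2d_T(\zeta)$ for all $\zeta\in\widetilde E$.*

(2) *If $\{\zeta_k\}$ is bounded and $d_{T_k}(\zeta_k)\to0$, then $\operatorname{dist}(P_C\zeta_k,F(T_k))\to0$.*

*Proof* (1) Let $r>d_T(\zeta)$, choose $\eta_n\in S_n(T)$ with $\|\eta_n-\zeta\|<r$, and put $\tau(x)=\limsup_n\|x-\eta_n\|$. By uniform convexity, every minimizing sequence of $\tau$ on $C$ is Cauchy, so all of them converge to one point $a$.

Choose $q_{i_j}\to a$. Since $\tau(Tq_i)\le\tau(q_i)$, the sequence $\{Tq_{i_j}\}$ is minimizing and also converges to $a$. Closedness gives $Ta=a$. Finally,

$$\|a-\zeta\|\le\tau(a)+r\le\tau(P_C\zeta)+r\le\operatorname{dist}(\zeta,C)+2r.$$

(2) By (1), there are $a_k\in F(T_k)$ with $\|a_k-\zeta_k\|\le\operatorname{dist}(\zeta_k,C)+o(1)$. The midpoint of $a_k$ and $P_C\zeta_k$ lies in $C$, so uniform convexity gives $\|a_k-P_C\zeta_k\|\to0$. □

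**Lemma 2.4** [11, Theorems 22.4, 22.16, 24.3] *The following hold in $\Omega=\{0,1\}^{\mathbb N}$.*

(1) *Some $F_{\sigma\delta}$ set is not $G_{\delta\sigma}$.*

(2) *There are two disjoint $G_{\delta\sigma}$ sets that are not contained in two disjoint $F_{\sigma\delta}$ sets.*

(3) *If $g=\lim_m\lim_ng_{m,n}$ pointwise, with $g_{m,n}:\Omega\to\mathbb R$ continuous, then each set $\{g=c\}$ is $F_{\sigma\delta}$.*

Every $F_\sigma$ subset of $\Omega$ is a countable *disjoint* union of closed sets. Indeed, it is a countable disjoint union of differences of closed sets, and every open set is a countable disjoint union of clopen sets.

**Lemma 2.5** [16, Theorem 6.2] *Let $\{z_k\}$ be bounded in $L^p[0,1]$, $1<p<\infty$. After passing to a subsequence, there is $\zeta\in L^p([0,1]^2)$ such that*

$$\int_0^1\Phi(a,z_k(a))\,da\to\int_0^1\!\!\int_0^1\Phi(a,\zeta(a,b))\,db\,da$$

*for every Carathéodory function $\Phi$ for which $\{\Phi(\cdot,z_k(\cdot))\}$ is uniformly integrable.*

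Here $\zeta(a,\cdot)$ is the quantile function of the Young measure at $a$.

## 3 Main results

We begin with the lower bound. The set $D$ is now a fixed, known hyperplane, so only evaluations of $T$ carry information. It has the form (1.1) with $C=E$, $A=0$, $\theta=0$ and $B$ the normal cone of $D$.

**Theorem 3.1** *Let $0<\varepsilon\le1/2$. There are a separable Hilbert space $(E,|\cdot|)$, a uniformly convex and uniformly smooth norm $\|\cdot\|$ on $E$ with*

$$(1-\varepsilon)|v|^2\le\|v\|^2\le(1+\varepsilon)|v|^2,$$

*and a closed affine hyperplane $D$ with the following properties. Let $\mathcal T$ be the class of quasi-nonexpansive self-mappings $T$ of $(E,\|\cdot\|)$ such that $I-T$ is $\varepsilon$-Lipschitz and $\Theta=F(T)\cap D\neq\emptyset$.*

(1) *No method of height two solves the problem, even weakly, for all $T\in\mathcal T$.*

(2) *No method of height two solves it in norm for all those $T\in\mathcal T$ for which $\Theta$ is a single point.*

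*Proof* The norm will agree with a Hilbert norm on part of the graph of an unbounded linear functional. A hyperplane can then detect coordinates of fixed points that are too far out to be seen by finitely many evaluations. The argument has five steps.

**Step 1.** We construct the norm.

Let $H=\ell^2(\mathbb N)\oplus\ell^2(\mathbb N\times\mathbb N)$, with elements $u=(t,x)$. Let $H_r$ consist of those $u$ for which each row $(x_{m,j})_j$ has at most $r$ nonzero entries. On the linear space $\bigcup_rH_r$ define

$$\lambda(u)=\frac\varepsilon4\sum_{m\ge1}2^{-m}\sum_jx_{m,j}.$$

Then $|\lambda(u)|\le\frac\varepsilon2|u|$ on $H_4$. In the Hilbert space $X=H\oplus\mathbb R$, put

$$\iota u=(u,\lambda(u)),\qquad\gamma u=(\varepsilon u,-(1-\varepsilon)\lambda(u)).$$

The bilinear form $b(u,v)=\langle\gamma u,\iota v\rangle=\varepsilon\langle u,v\rangle-(1-\varepsilon)\lambda(u)\lambda(v)$ is symmetric, and

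$$\frac1{2\varepsilon}|\gamma u|^2\le\frac58\varepsilon|u|^2\le b(u,u),\qquad u\in H_4. \tag{3.1}$$

Following the interpolation technique of Taylor, Hendrickx and Glineur [21], define

$$h(g)=\sup_{u\in H_2}\Big\{\langle g,\iota u\rangle-\tfrac12b(u,u)+\tfrac1{4\varepsilon}|g-\gamma u|^2\Big\},\qquad g\in X.$$

For $g=\gamma v$ with $v\in H_2$, the expression in braces equals

$$\tfrac12b(v,v)-\tfrac12b(v-u,v-u)+\tfrac1{4\varepsilon}|\gamma(v-u)|^2.$$

By (3.1), it is largest at $u=v$. Hence $h(\gamma v)=\frac12b(v,v)$, and in particular $h(0)=0$. Taking $u=v$ for arbitrary $g$ shows that $\iota v\in\partial h(\gamma v)$.

The function $h-\frac1{4\varepsilon}|\cdot|^2$ is a supremum of continuous affine functions, and it is nonnegative (take $u=0$). Also $h(cg)=c^2h(g)$ for $c\ne0$. The Fenchel conjugate $h^*$ is therefore convex, even and $2$-homogeneous, satisfies $0\le h^*\le\varepsilon|\cdot|^2$, and has a $2\varepsilon$-Lipschitz gradient [2, Theorem 18.15]. Thus

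$$\|z\|^2=(1-\varepsilon)|z|^2+2h^*(z)$$

defines a norm on $X$ whose square is strongly convex and has a Lipschitz gradient. Let $E=\mathbb R\times X$ with $\|(s,z)\|^2=s^2+\|z\|^2$. This norm is uniformly convex and uniformly smooth, and it satisfies the stated bounds.

For $v\in H_2$, the gradient of $\frac12\|\cdot\|^2$ at $\iota v$ is $(1-\varepsilon)\iota v+\gamma v=(v,0)$. Euler's identity gives $\|\iota v\|=|v|$. Let $\pi:X\to H$ be the coordinate projection. Strong convexity at $\iota(w-u)$ gives, for $u,w\in H_1$ and $z\in X$,

$$\|z-\iota u\|^2\ge\|\iota w-\iota u\|^2+2\langle w-u,\pi z-w\rangle+\tfrac12|z-\iota w|^2. \tag{3.2}$$

**Step 2.** We define the hyperplane and a family of convex sets.

Let $\Delta=\{t\in\ell^2:t_k\ge0,\ \sum_kt_k\le1\}$. List the affine functions $t_k$ and $1-t_1-\dots-t_k$, $k\ge1$, as $\alpha_1,\alpha_2,\dots$, so that each occurs infinitely often and $\alpha_m$ depends only on $t_1,\dots,t_m$. Write the points of $E$ as $(s,t,x,\xi)$. The set

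$$D=\Big\{(s,t,x,\xi):\xi=\frac\varepsilon4\sum_m4^{-m}\alpha_m(t)\Big\}$$

is a closed affine hyperplane.

Let $Y_1,Y_2,\dots$ be $G_\delta$ subsets of $\Omega$, to be chosen in Step 5. Write $\Omega\setminus Y_m$ as a disjoint union of closed sets $Z_{m,j}$, $j\ge1$. For $\omega\in\Omega$, put

$$K_\omega=\{(t,x):t\in\Delta,\ 0\le x_{m,j}\le2^{-m}\alpha_m(t)\mathbf 1_{Z_{m,j}}(\omega)\ \text{ for all } m,j\}.$$

These are nonempty, uniformly bounded convex subsets of $H_1$. Since the sets $Z_{m,j}$ are closed,

$$\omega_n\to\omega,\quad u_n\in K_{\omega_n},\quad u_n\rightharpoonup u\quad\Longrightarrow\quad u\in K_\omega. \tag{3.3}$$

In particular, each $K_\omega$ is closed.

For $u=(t,x)\in K_\omega$, the point $(s,\iota u)$ lies in $D$ exactly when $\sum_jx_{m,j}=2^{-m}\alpha_m(t)$ for every $m$. Hence, for each $s$, the coordinate $t$ maps $(\{s\}\times\iota K_\omega)\cap D$ bijectively onto

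$$\Delta_\omega=\{t\in\Delta:\alpha_m(t)=0\text{ whenever }\omega\in Y_m\}. \tag{3.4}$$

**Step 3.** We realize these convex sets as fixed point sets.

Let $\{w_n\}$ run through a countable dense subset of $H_1$, taking each value infinitely often. Let $K_{\omega,n}$ be the union of the sets $K_{\omega'}$ over all $\omega'$ that share the first $n$ digits of $\omega$. For $z\in X$, define

$$\psi_n(z)=\Big(\min\Big\{1,\ n-\|z\|,\ \inf_{u\in K_{\omega,n}}\big(\|z-\iota u\|-\|\iota w_n-\iota u\|\big)\Big\}\Big)^+.$$

This function is $1$-Lipschitz, vanishes on $\iota K_\omega$, and depends only on the first $n$ digits of $\omega$.

We claim that if $z\notin\iota K_\omega$, then $\psi_n(z)>0$ for some $n$. Let $w$ be the Hilbert projection of $\pi z$ onto $K_\omega$, and let $\eta=|z-\iota w|^2/8>0$. We have $\langle w-u,\pi z-w\rangle\ge0$ on $K_\omega$. By (3.3) and weak compactness, this quantity is at least $-\eta$ on $K_{\omega,n}$ for all large $n$. Then (3.2) gives

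$$\|z-\iota u\|^2-\|\iota w-\iota u\|^2\ge2\eta,\qquad u\in K_{\omega,n}.$$

By boundedness, the difference of the two norms is at least some $\eta'>0$ independent of these $n$ and $u$. Choose such an $n>\|z\|$ with $\|\iota w_n-\iota w\|=|w_n-w|<\eta'$. Then $\psi_n(z)>0$, as claimed.

Let $s^*\in(0,1)$ be irrational. Put $I_0=\mathbb R$, and for $n\geq1$ let $I_n$ be the closed dyadic interval of length $2^{-n}$ containing $s^*$. Let

$$\chi_n(s)=\big(2^{-n}-\operatorname{dist}(s,I_{n-1})\big)^+,$$

and let $\beta_n(s)$ be $P_{I_n}s-s$ truncated to $[-1,1]$. Define

$$T_{s^*,\omega}(s,z)=(s,z)+\sum_{n\ge1}c_n\chi_n(s)\big(\beta_n(s),\ \psi_n(z)(\iota w_n-z)\big). \tag{3.5}$$

The mapping multiplying $c_n$ is bounded and Lipschitz, with bounds independent of $s^*$ and $\omega$. We may therefore fix $c_n>0$, independent of $s^*$ and $\omega$, so that $\sum c_n\le1$, the series converges uniformly, and its sum is $\varepsilon$-Lipschitz.

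Write $(s',z')=T_{s^*,\omega}(s,z)$. The number $s'$ lies between $s$ and $s^*$. If $s\ne s^*$, then $s'\ne s$, as the first $n$ with $s\notin I_n$ shows. For $u\in K_\omega$, convexity of the norm gives

$$\|z'-\iota u\|\le\|z-\iota u\|-\sum_nc_n\chi_n(s)\psi_n(z)^2.$$

Since $\chi_n(s^*)>0$ for all $n$, the claim shows that

$$F(T_{s^*,\omega})=\{s^*\}\times\iota K_\omega.$$

The same estimates show that $T_{s^*,\omega}$ is quasi-nonexpansive. So it belongs to $\mathcal T$ whenever $\Delta_\omega\neq\emptyset$.

**Step 4.** Given countably many procedures that stop on all the mappings (3.5), we choose $s^*$ so that each output is a locally constant function of $\omega$.

If $s\ne s^*$, then $\chi_n(s)=0$ for all $n$ beyond some $N=N(s,s^*)$. The value (3.5) is then determined by $(s,z)$, $N$, $I_N$ and the first $N$ digits of $\omega$. In particular, for each $v=(s,z)$ the set

$$\mathcal A(v)=\{T_{s^*,\omega}v:s^*\neq s,\ \omega\in\Omega\}$$

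is countable.

Consider all runs of the procedures in which each request $v$ is answered from $\mathcal A(v)$. Altogether, they request only countably many points. Choose an irrational $s^*\in(0,1)$ that is not the first coordinate of any of them. By induction, every run on $T_{s^*,\omega}$ is one of these runs, and so never requests a point with $s=s^*$. Its finitely many answers, and hence its output, remain the same on a neighborhood of $\omega$.

**Step 5.** We choose the sets $Y_m$.

(1) Take disjoint sets $W_0,W_1$ as in Lemma 2.4(2). Choose the $Y_m$ so that

$$W_0=\bigcup_{\alpha_m=t_1}Y_m,\qquad W_1=\bigcup_{\alpha_m=1-t_1}Y_m,$$

and let the other $Y_m$ be empty. Every $\Delta_\omega$ is nonempty.

Suppose that a method of height two solves all these problems weakly, and choose $s^*$ by Step 4. The coordinate $t_1$ of the limit is then a double limit of continuous functions of $\omega$. By (3.4), it equals $0$ on $W_0$ and $1$ on $W_1$. By Lemma 2.4(3), $W_0$ and $W_1$ lie in disjoint $F_{\sigma\delta}$ sets, a contradiction.

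(2) By Lemma 2.4(1), there are $F_\sigma$ sets $G_k$ such that $G=\bigcap_kG_k$ is not $G_{\delta\sigma}$. Choose the $Y_m$ so that, for every $k$,

$$G_k=\bigcup_{\alpha_m=t_k}Y_m,\qquad\Omega\setminus G_k=\bigcup_{\alpha_m=1-t_1-\dots-t_k}Y_m.$$

If $\omega\in G$, then $\Delta_\omega=\{0\}$. Otherwise $\Delta_\omega$ consists of the $k$th unit vector, where $k$ is least with $\omega\notin G_k$. So the solution is always unique.

Suppose that a method of height two solves all these problems in norm, and choose $s^*$ by Step 4. Then $|t|=\mathbf 1_{\Omega\setminus G}$ is a double limit of continuous functions. By Lemma 2.4(3), $G$ is $G_{\delta\sigma}$, a contradiction. □

One further limit is always enough.

**Theorem 3.2** *Let $C$ be a nonempty closed convex subset of a separable, uniformly convex and uniformly smooth Banach space $E$. Let $T:C\to C$ be closed and quasi-nonexpansive, let $B,\theta,A$ be as in Section 1, and assume $\Theta\ne\emptyset$. Take $\widetilde E=E$, and for $m,n,k\ge1$ define*

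$$\begin{cases}
\Psi_{m,k}(x)=\|x-x_1\|+m\operatorname{dist}(x,S_k(T))+m\operatorname{dist}(x,D_m),\\[2pt]
a_i=2^{-i}\big(\tfrac1m+\min_{j\le n}\Psi_{m,k}(q_j)-\Psi_{m,k}(q_i)\big)^+,\quad i\le n,\\[2pt]
x_{m,n,k}=\sum_{i\le n}a_iq_i\big/\sum_{i\le n}a_i.
\end{cases} \tag{3.6}$$

*This is a method of height three, and $\lim_m\lim_n\lim_kx_{m,n,k}=P_\Theta x_1$ in norm.*

*Proof* The point $x_{m,n,k}$ uses $k$ values of $T$ and $m$ values of each resolvent. Its denominator is positive because of the minimizing index. Put $x^*=P_\Theta x_1$.

**Step 1.** As $k\to\infty$, $\Psi_{m,k}$ converges pointwise to

$$\Psi_m=\|\cdot-x_1\|+m\,d_T+m\operatorname{dist}(\cdot,D_m).$$

Hence $x_{m,n,k}$ converges to the point $x_{m,n}$ given by (3.6) with $\Psi_m$ in place of $\Psi_{m,k}$.

**Step 2.** Let $\nu_m=\inf_j\Psi_m(q_j)$. The weights of $x_{m,n}$ satisfy $a_i\le2^{-i}$, and they vanish unless $\|q_i-x_1\|\le\Psi_m(q_1)+1$. As $n\to\infty$, they tend to $2^{-i}(\frac1m+\nu_m-\Psi_m(q_i))^+$, and these limits are not all zero. By dominated convergence, $x_{m,n}$ tends to a point $\bar x_m$ in the closed convex hull of

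$$L_m=\{q_i:\Psi_m(q_i)\le\nu_m+1/m\}.$$

**Step 3.** Approximating $x^*$ by the $q_i$ gives $\nu_m\le\|x^*-x_1\|$. So any points $v_m\in L_m$ satisfy

$$\limsup_m\|v_m-x_1\|\le\|x^*-x_1\|,\qquad d_T(v_m)\to0,\qquad\operatorname{dist}(v_m,D_m)\to0.$$

By Lemma 2.3(1), $\operatorname{dist}(v_m,F(T))\to0$, and Lemma 2.2 gives $v_m\to x^*$. Thus $\sup_{v\in L_m}\|v-x^*\|\to0$, and $\bar x_m\to x^*$. □

**Corollary 3.3** *In the setting of Theorem 3.2, a method of height two solves all problems for which $I-T$ is demiclosed at zero. By [5], this includes all nonexpansive $T$.*

*Proof* In (3.6), replace $\operatorname{dist}(x,S_k(T))$ by $\|x-Tx\|$, which removes the index $k$. Step 2 is unchanged. In Step 3, the bound on $\nu_m$ follows from $\|q_i-Tq_i\|\le2\|q_i-x^*\|$, and demiclosedness puts the weak cluster points of $\{v_m\}$ in $F(T)$. □

**Remark 3.4** These results compare with [1, 18] as follows.

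1. For a Hilbert norm, one limit suffices. Theorem 3.1 shows that an arbitrarily small change of the norm can raise the number to three.
2. By Corollary 3.3, Theorem 3.1 fails for nonexpansive mappings. So the Lipschitz constant $1+\varepsilon$ cannot be lowered to $1$.
3. For relatively quasi-nonexpansive mappings, demiclosedness can be replaced by closedness at no cost (compare [18, Remark 3.4]). For quasi-nonexpansive mappings in the space of Theorem 3.1, this replacement strictly increases the height.

## 4 Applications

### 4.1 Application to $L^p$ spaces

We show that the example of Theorem 3.1 cannot be built on $L^p[0,1]$. Recall that closed convex sets $F_n$ converge to $F$ *in the sense of Mosco* if $\operatorname{dist}(z,F_n)\to0$ for each $z\in F$, and every weak limit of points $z_k\in F_{n_k}$, $n_k\to\infty$, belongs to $F$.

**Theorem 4.1** *Let $C=E=L^p[0,1]$, $1<p<\infty$. There is a rule assigning to the values $Tq_1,\dots,Tq_n$ a nonempty closed convex set $F_n$ such that $F_n\to F(T)$ in the sense of Mosco for every closed quasi-nonexpansive $T:E\to E$.*

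The rule is nonconstructive, and $F_n$ need not contain $F(T)$. The proof uses minimizers of sums of powers of distances, in the spirit of the minimal points of Beauzamy and Maurey [3].

*Proof* Let $\widetilde E=L^p([0,1]^2)$, with $E$ embedded as the functions of the first variable. The projection $P=P_E$ is continuous and homogeneous, and $(P\eta)(a)$ is the minimizer of $x\mapsto\int|x-\eta(a,b)|^p\,db$.

Let $\eta_1*\eta_2$ equal $\eta_1(a,2b)$ for $b<1/2$ and $\eta_2(a,2b-1)$ otherwise. For $x\in E$,

$$\|\eta_1*\eta_2-x\|^p=\tfrac12\|\eta_1-x\|^p+\tfrac12\|\eta_2-x\|^p.$$

So each $S_n(T)$ is closed under $*$, and

$$d_T(\eta_1*\eta_2)\le\max\{d_T(\eta_1),d_T(\eta_2)\}. \tag{4.1}$$

**Step 1.** We define the rule.

Fix a dense sequence $\{\eta_i\}$ in $\widetilde E$ and a metric for the product topology of $(E\times\mathbb R)^{\mathbb N}$. For closed quasi-nonexpansive $T$, put $\Lambda(T)=(Tq_i,d_T(\eta_i))_{i}$. By separability, there are such mappings $V_1,V_2,\dots$ whose images are dense in the range of $\Lambda$.

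Let $\Lambda_n(T)$ have entries $(Tq_i,\operatorname{dist}(\eta_i,S_n(T)))$ for $i\le n$, and zeros afterwards. It depends only on $Tq_1,\dots,Tq_n$, and it tends to $\Lambda(T)$. Let $T_n$ be the first of $V_1,\dots,V_n$ whose image under $\Lambda$ is nearest to $\Lambda_n(T)$, and put $F_n=F(T_n)$.

Then $\Lambda(T_n)\to\Lambda(T)$. Since the functions $d_{T_n}$ are $1$-Lipschitz,

$$T_nq_i\to Tq_i\ \text{ for all } i,\qquad d_{T_n}(\eta)\to d_T(\eta)\ \text{ for all }\eta\in\widetilde E. \tag{4.2}$$

For $z\in F:=F(T)$, Lemma 2.3 gives $\operatorname{dist}(z,F_n)\le2d_{T_n}(z)\to0$.

It remains to consider, after relabeling a subsequence, points $z_k\in F_k$ with $z_k\rightharpoonup y$, and to show $y\in F$. Translating all mappings and the points $q_i$, we may assume that $P_Fy=0$. Let $K$ be the closed convex cone generated by $F$. Then $Jy\le0$ on $K$, so it suffices to prove $y\in K$, which forces $y=0$.

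Take $\zeta$ from Lemma 2.5. Then $y(a)=\int\zeta(a,b)\,db$, and $\rho(a)=\|\zeta(a,\cdot)\|_p$ defines an element of $E$. Pointwise statements below hold for almost every $a$.

**Step 2.** We study the scalar function

$$\mu(a,t)=2\operatorname*{argmin}_{x\in\mathbb R}\Big(|x-t|^p+\int|x-\zeta(a,b)|^p\,db\Big).$$

Let $j(x)=|x|^{p-1}\operatorname{sgn}x$ and $R(a,x)=j^{-1}\big(\int j(x-\zeta(a,b))\,db\big)$. The minimizer $x$ is determined by $t=x+R(a,x)$. So $\mu$ is a Carathéodory function, increasing in $t$, and $\mu(a,t)-t=x-R(a,x)$. We claim that, for a constant $\kappa$ depending only on $p$,

$$|\mu(a,t)-t|\le\kappa\rho(a),\qquad\lim_{|t|\to\infty}(\mu(a,t)-t)=y(a). \tag{4.3}$$

If $|x|\le\rho(a)$, then $|R(a,x)|\le2\rho(a)$, which gives the bound. If $|x|>\rho(a)$, write

$$R(a,x)=x\,j^{-1}(1+r(x)),\qquad r(x)=\int\big(j(1-\zeta(a,b)/x)-1\big)\,db.$$

There is $c=c(p)$ with $|j(1-s)-1|\le c(|s|+|s|^p)$ for all real $s$. Hence $|r(x)|\le2c\rho(a)/|x|$, and dominated convergence gives $x\,r(x)\to-(p-1)y(a)$ as $|x|\to\infty$. Since $j^{-1}$ is continuous and has derivative $1/(p-1)$ at $1$, both parts of (4.3) follow.

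Let $\mu_N(a,\cdot)$ be the $N$th iterate of $\mu(a,\cdot)$. Each orbit is monotone, so it is bounded or tends to $\pm\infty$. Put $e(a,t)=0$ in the first case and $e(a,t)=1$ in the second. By (4.3),

$$\frac{\mu_N(a,t)}N\to y(a)e(a,t),\qquad\Big|\frac{\mu_N(a,t)}N\Big|\le|t|+\kappa\rho(a), \tag{4.4}$$

and

$$t\,y(a)>0\quad\Longrightarrow\quad e(a,Lt)=1\ \text{ for all large } L. \tag{4.5}$$

**Step 3.** We produce elements of $K$.

Call a Carathéodory function $g$ *admissible* if $|g(a,t)|\le g_0(a)+c|t|$ for some $g_0\in E$ and $c>0$, and

$$\operatorname{dist}(s\,g(\cdot,z_k),F_k)\to0$$

for some $s>0$. Since $\operatorname{dist}(0,F_k)\to0$, convexity gives the same for all smaller $s$. The function $g(a,t)=t$ is admissible with $s=1$, and positive multiples of admissible functions are admissible.

(a) *If $g$ is admissible with parameter $s$, then $d_T(s\,g(\cdot,\zeta))=0$ and $P(g(\cdot,\zeta))\in K$.*

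Put $u_k=s\,g(\cdot,z_k)$. By (4.2) and quasi-nonexpansiveness of $T_k$,

$$\limsup_k\big(\|u_k-Tq_i\|^p-\|u_k-q_i\|^p\big)\le0.$$

The integrands are bounded in modulus by $p|q_i-Tq_i|(|u_k|+|q_i|+|Tq_i|)^{p-1}$, so they are uniformly integrable by Hölder's inequality. Lemma 2.5 shows that $s\,g(\cdot,\zeta)$ lies in every $S_n(T)$. Its projection lies in $F$ by Lemma 2.3(2).

(b) *If $g$ is admissible, so is $\mu(a,g(a,t))$.*

For $u\in E$, put $Mu=\mu(\cdot,u)=2P(u*\zeta)$. Let $u_k=g(\cdot,z_k)$, and let $s\le1$ be a parameter for $g$. Then $d_{T_k}(su_k)\to0$. By (a) and (4.2), also $d_{T_k}(s\zeta)\to d_T(s\zeta)=0$. Now (4.1) and Lemma 2.3(2) give $\operatorname{dist}(\frac s2Mu_k,F_k)\to0$. The growth condition follows from (4.3).

(c) *$M(K)\subset K$.*

If $su\in F$ with $0<s\le1$, then $d_T(su*s\zeta)=0$, so $\frac s2Mu\in F$. Such points $u$ are dense in $K$, and $M$ is continuous.

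**Step 4.** We show that $y\in K$.

For $L,N\in\mathbb N$, the function $\mu_N(a,Lt)/N$ is admissible by (b). By (a), (4.4) and continuity of $P$,

$$v_L:=P\big(y\,e(\cdot,L\zeta)\big)\in K.$$

The function being projected takes only the values $0$ and $y(a)$ on the fiber over $a$, so $v_L(a)$ lies between them.

Suppose $y(a)\ne0$. Since $y(a)$ is the mean of $\zeta(a,\cdot)$, we have $\zeta(a,b)y(a)>0$ for a set of $b$ of positive measure. By (4.5), for large $L$ the value $y(a)$ is taken on a set of positive measure, and then $v_L(a)\ne0$. Hence $v=\sum_L2^{-L}v_L$ belongs to $K$ and satisfies $vy>0$ wherever $y\ne0$.

By (c), $M^N(Lv)/N\in K$. Letting $N\to\infty$ gives $y\,e(\cdot,Lv)\in K$ by (4.4). Letting $L\to\infty$ gives $y\in K$ by (4.5). □

**Corollary 4.2** *Let $C=E=L^p[0,1]$, $1<p<\infty$. For closed quasi-nonexpansive $T$, a method of height one converges in norm to $P_{F(T)}x_1$. A method of height two converges in norm to $P_\Theta x_1$ whenever $\Theta\neq\emptyset$.*

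*Proof* We use the standard argument for Mosco limits (compare [22]). Let $g\ge0$ be continuous and convex, and put $G=\|\cdot-x_1\|^2+g$. Let $u_n$ and $u$ minimize $G$ on $F_n$ and $F(T)$.

By Theorem 4.1, $\limsup G(u_n)\le G(u)$, and all weak cluster points of $\{u_n\}$ lie in $F(T)$. Hence $u_n\rightharpoonup u$. Both terms of $G$ are weakly lower semicontinuous, so $\|u_n-x_1\|\to\|u-x_1\|$, and $u_n\to u$.

The case $g=0$ is the first assertion. For the second, take $g=m\operatorname{dist}(\cdot,D_m)$. The resulting limits $v_m\in F(T)$ satisfy

$$\|v_m-x_1\|^2+m\operatorname{dist}(v_m,D_m)\le\operatorname{dist}(x_1,\Theta)^2,$$

and Lemma 2.2 applies. □

### 4.2 Application to convex minimization

Finally, we return to the problem of [18, Theorem 4.3], with quasi-nonexpansiveness understood in the norm sense.

**Theorem 4.3** *Let $E,C,T,\theta,A$ be as in Theorem 3.2, and let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Assume that*

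$$\Theta=F(T)\cap\operatorname{argmin}f\cap EP(\theta)\cap VI(A,C)\ne\emptyset.$$

*A method of height three converges in norm to $P_\Theta x_1$. In general, no method of smaller height finds a point of $\Theta$, even weakly. This is so already for $C=E$, $\theta=0$, $A=0$, Lipschitz $T$, and one fixed $f$ that is the square of a continuous affine function.*

*Proof* The subdifferential $\partial f$ is maximal monotone [17], so the first assertion is Theorem 3.2 with $B=\partial f$. For the second, take the space of Theorem 3.1 and $f=\ell^2$, where $\ell$ is a continuous affine function with zero set $D$. □
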